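\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\B{{\mathcal B}}
\def\D{{\mathcal D}}
\def\F{{\mathcal F}}
\def\LL{{\mathcal L}}
\def\eps{\varepsilon}
\newcommand\Hh{\widehat H}
\newcommand\Dt{\widetilde D}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Periodic optimal prices on a circular border]{Symmetry breaking and periodic optimal prices on a circular border}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the spatial pricing model of Buttazzo and Carlier with rotationally invariant data. Customers are uniformly distributed in the unit ball of $\R^d$, where a product has a constant price $p_0$; an agent chooses the prices on the boundary; the transportation cost is the Euclidean distance. We show that for every $d\ge2$ and every $p_0>0$ no constant price is optimal, whereas a constant price is optimal when the customers live outside the ball. For the disc and all sufficiently small $p_0$ we solve the problem. Every optimal price is exactly periodic: it has $N\sim 9.856\ldots\times p_0^{-3/2}$ equally spaced minima, joined by arches with an explicit profile, and more than half of the sales take place at these $N$ points. The proof relies on a calibration for viscosity solutions of the eikonal equation.
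\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

An agent sells a product along the border $S$ of a country, which we take to be the closed unit ball $Q$ of $\R^d$. Inside the country the product has a fixed price $p_0>0$; the customers are uniformly distributed and each of them needs one unit. If the agent posts the price $\phi(y)$ at the shop $y\in S$, a customer living at $x$ can get the product from the agent at the total cost
\begin{equation}\label{state}
w_\phi(x)=\min_{y\in S}\big\{|x-y|+\phi(y)\big\},
\end{equation}
and does so when $w_\phi(x)\le p_0$. If $T_\phi(x)$ denotes the shop he selects, the agent wants to maximize
\begin{equation}\label{profit}
\Pi(\phi)=\int_{Q\cap\{w_\phi\le p_0\}}\phi\big(T_\phi(x)\big)\,dx .
\end{equation}

This is the example that closes the discussion of the eikonal case in Buttazzo and Carlier \cite[Section 6.1]{bc}, taken with constant data. They prove that an optimal price exists, point out that the problem is nonconvex, and solve it for $d=1$, where the two border points get the same price. We ask whether the agent should still charge the same price everywhere when $d\ge2$ and, if not, what pattern he should choose. To our knowledge this question has not been considered.

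\subsection{The agent charges a single price}

All the shops face identical populations, and any price difference makes customers travel farther than necessary. Nevertheless, for every $d\ge2$ and every $p_0>0$ the best constant price is not even a local maximizer (Theorem \ref{breaking}). The side of the border on which the customers live matters: if they are uniformly distributed outside the ball, the unique optimal price is constant (Proposition \ref{exterior}).

The reason for varying the price is that a sideways detour costs little to a distant customer and much to a customer close to the border. Scattered discounts therefore attract the former while most of the latter pay more. Sorting customers through a wasteful activity is a classical idea in Economics (see Salop \cite{salop} and Deneckere and McAfee \cite{dm}). Symmetry cannot break in the screening model of Rochet and Chon\'e \cite{rc}, which is a convex problem with a unique solution; see \cite{fkm} for the scope of this convexity and \cite{mrz,cfz} for recent work on the structure of planar solutions. It does break in optimal insulation \cite{bbn} and in Newton's problem of minimal resistance, where Brock, Ferone and Kawohl \cite{bfk} used rapidly oscillating perturbations, as we do, and where regular polygons appear among developable bodies \cite{lp}.

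\subsection{The agent lets the price vary}

Our main result (Theorem \ref{main}) gives all the optimal prices when $d=2$ and $p_0$ is sufficiently small. Up to a rotation, each of them is $2\pi/N$-periodic in the angle $y$ and has the form
\begin{equation}\label{periodic}
\phi_{N,R}(y)=p_0-R+\Gamma\Big(\frac\pi N\Big)-\Gamma\Big(\Big|y-\frac\pi N\Big|\Big),\qquad 0\le y\le\frac{2\pi}N .
\end{equation}
The profile $\Gamma(s)=\frac34s^{4/3}+O(s^2)$, defined in \eqref{arch}, does not depend on $p_0$. The agent thus runs $N$ equally spaced discount shops, at which the price has a corner, and the price follows a concave arch between two of them. As $p_0\to0$,
$$N\sim\pi\Big(\frac2{\tau p_0}\Big)^{3/2},$$
where $\tau=0.9332\ldots$ is the root in $(0,1)$ of $11\tau^3-540\tau+495$, and the share of the sales made at the discount shops tends to $1-\tau/2$. No periodicity is assumed of the competing prices, and the model has no fixed cost that would favour finitely many shops.

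The proof starts with an integration by parts along radii, a device used in screening by Armstrong \cite{arm}. The main step is a calibration which bounds the profit sharply in terms of the curve of marginal customers alone. It joins an entropy for the eikonal equation, in the spirit of \cite{dkmo,jp}, to a term which uses the monotonicity of the customers' choices; the curve along which the two are joined determines $\Gamma$. The remaining onedimensional problem is cut into cells, which are shown to be equal by a concavity argument, as in M\"uller's proof of periodicity for a model of microstructure \cite{muller}.

\bigskip

The last section lists the cases that remain open.

\section{Problem formulation}\label{sec2}

By \cite[Remark 4.1 and Section 6.1]{bc} nothing is lost in restricting the prices to the class
$$\Phi=\big\{\phi:S\to[0,p_0]\ :\ \phi\text{ is $1$-Lipschitz}\big\},$$
and by \cite[Theorem 5.3]{bc} the problem
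\begin{equation}\label{pb}
\max\big\{\Pi(\phi)\ :\ \phi\in\Phi\big\}
\end{equation}
has a solution. We write $w=w_\phi$, denote by $T(x)$ the set of minimizers in \eqref{state}, and call $\{w\le p_0\}$ the \emph{market}.

We use the following standard facts (see \cite{cs}). The graph of $T$ is closed. The function $w$ is $1$-Lipschitz, and it is locally semiconcave in the open ball, so that $\nabla w\in BV_{loc}$. It is differentiable at an interior point $x$ exactly when $T(x)$ is a single point $y$, and then $\nabla w(x)=(x-y)/|x-y|$. In particular \eqref{profit} needs no tie-breaking rule. If $y\in T(x)$, the segment $[y,x]$ is called a \emph{ray}. By the triangle inequality,
\begin{equation}\label{nocross}
T(x')=\{y\}\quad\text{at every point $x'$ interior to a ray $[y,x]$.}
\end{equation}

Write $x=r\sigma$ with $\sigma\in S$, and call $h=1-r$ the \emph{depth} of $x$. Let $\lambda=|x-T(x)|$ be the distance travelled, and set
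\begin{equation}\label{defg}
\begin{gathered}
G(h)=\frac{1-r^d}d,\qquad P(h)=(p_0-h)G(h),\\
g=G(h)(1-w_h)+r^{d-1}(h-\lambda),
\end{gathered}
\end{equation}
where subscripts denote partial derivatives.

\begin{lemma}\label{radial}
For a.e. $\sigma\in S$ and every $b\in(0,1)$ we have, along the radius through $\sigma$,
$$\int_0^b\phi(T(x))\,r^{d-1}\,dh=\big(w|_{h=b}-b\big)G(b)+\int_0^bg\,dh .$$
\end{lemma}

\begin{proof}
Since $G'=r^{d-1}$, we have $\partial_h\big[(w-h)G\big]+g=(w-\lambda)r^{d-1}$, and $w-\lambda=\phi(T(x))$.
\end{proof}

The constant price $p_0-h$ earns $|S|P(h)$ if $h\le1$, and less than $|S|P(1)$ if $h>1$. For $d\ge2$ the function $P$ is strictly concave on $[0,1\wedge p_0]$, with a positive derivative at the left end and a negative one at the right end. We denote its maximizer by $a$, so that $p_0-a$ is the best constant price.

\section{The case of constant prices}\label{sec3}

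\subsection{Customers inside the ball}

\begin{theorem}\label{breaking}
Let $d\ge2$ and $p_0>0$. There is $\zeta\in C^\infty(S)$ such that $\Pi(p_0-a+t\zeta)>\Pi(p_0-a)$ for all small $t\neq0$. In particular no solution of \eqref{pb} is constant.
\end{theorem}

\begin{proof}
Let $\zeta$ be smooth and $\phi=p_0-a+t\zeta$, which is in $\Phi$ for small $t$. Fix $a'\in(a,1)$. For small $t$ the market lies in $\{h<a'\}$, and in this set $\lambda\le a'+O(t)$. By the first order condition in \eqref{state}, a ray issued from $y$ has direction $t\nabla\zeta(y)-\sqrt{1-q^2}\,y$, where $q=|t\nabla\zeta(y)|$ is the distance from the origin to its line. Hence in $\{h<a'\}$
$$T(x)=\sigma+O(t),\qquad\lambda=\sqrt{1-q^2}-\sqrt{r^2-q^2},\qquad w_h=\sqrt{1-q^2/r^2}.$$
It follows that the market is of the form $\{h\le b(\sigma)\}$ with $b=a-t\zeta+O(t^2)$, and that
$$g=\frac{G(h)-hr^d}{2r^2}\,t^2|\nabla\zeta(\sigma)|^2+O(t^3).$$
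Since $P'(a)=0$, Lemma \ref{radial} gives
$$\Pi(\phi)=|S|P(a)+t^2\int_S\Big(\gamma|\nabla\zeta|^2+\frac12P''(a)\zeta^2\Big)d\sigma+O(t^3),$$
where $\gamma=\int_0^a(G-hr^d)/(2r^2)\,dh$. As $G(h)\ge hr^{d-1}>hr^d$, we have $\gamma>0$, and any spherical harmonic $\zeta$ of large enough degree has the required property.
\end{proof}

\subsection{Customers outside the ball}

\begin{proposition}\label{exterior}
Let $d\ge2$ and $p_0>0$, and replace $Q$ in \eqref{profit} by the shell $\{1\le|x|\le1+p_0\}$, the shops being still on $S$. Then the optimal price in $\Phi$ is unique and constant.
\end{proposition}

\begin{proof}
Put now $h=r-1$ and $G=(r^d-1)/d\le hr^{d-1}$. With $P$ and $g$ defined as before, the identity of Lemma \ref{radial} holds for all $b>0$, whichever shop $y\in T(x)$ is selected. We have a.e. $w_h=(r-\sigma\cdot y)/\lambda\ge h/\lambda>0$. So the market has the form $\{h\le b(\sigma)\}$, with $w=p_0$ at $h=b$, and
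$$g\le r^{d-1}\Big(h-\frac{h^2}\lambda+h-\lambda\Big)=-r^{d-1}\frac{(\lambda-h)^2}\lambda .$$
Thus $\Pi(\phi)\le|S|\max P$. Equality holds exactly when $\lambda=h$ a.e. in the market and $b$ is a.e. equal to the maximizer of $P$, which is unique because $\log P$ is strictly concave. This means that $\phi$ is the constant $p_0-b$.
\end{proof}

\section{Reformulation in the case of the disc}\label{sec4}

From now on $d=2$ and $p_0=\eps$ is small, so that $a=\eps/2+O(\eps^2)$. The letter $C$ denotes constants independent of $\eps$ and $\phi$. We write $(h,\omega)$ for the point $re^{i\omega}$ and $y$ for the shop $e^{iy}$, and we call $\delta=\omega-y$ their \emph{offset}.

\subsection{The critical offset}

Let $\lambda(h,\delta)=|re^{i\delta}-1|$, and define $\beta(h,\delta)\in(-\pi,\pi)$ by
$$\lambda\cos\beta=\cos\delta-r,\qquad\lambda\sin\beta=\sin\delta .$$
This is the angle, at the customer's location, between the ray and the inward radius. Put
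$$A=1-r^2=2G,\qquad B=1-r\cos\delta,\qquad\mu=\frac{\lambda^2}B=2-\frac AB .$$
Differentiation gives $\beta_\delta=1/\mu>0$ and
\begin{equation}\label{derivs}
\lambda_h=\cos\beta,\quad\lambda_\delta=r\sin\beta,\quad\lambda_{\delta\delta}=\frac{r\cos\beta}\mu,\quad\lambda_{h\delta}=-\frac{\sin\beta}\mu .
\end{equation}
The quantity $g$ in \eqref{defg} is now a function of the depth and the offset:
$$g(h,\delta)=G(1-\cos\beta)+r(h-\lambda),\qquad g_\delta=\Big(\frac G\mu-r^2\Big)\sin\beta .$$
Our construction is based on the function
\begin{equation}\label{defK}
K(h,\delta)=\frac12\Big(\delta-3r\sin\delta+\frac{(1-r^2)\,r\sin\delta}{1-r\cos\delta}\Big),
\end{equation}
which satisfies
\begin{equation}\label{transport}
\lambda_{\delta\delta}K_h-\lambda_{h\delta}K_\delta=g_\delta .
\end{equation}
To check this, let $\theta=\beta-\delta$ be the angle between the ray and the inward normal at the shop. Then $\lambda\sin\theta=r\sin\delta$, $\lambda\cos\theta=B$ and $\sin\theta=r\sin\beta$; in particular $\lambda_\delta$ is constant along a ray. We have $2K=\delta-\lambda\sin\theta-\lambda^2\tan\theta$. The left-hand side of \eqref{transport} is $r/\mu$ times the derivative of $K$ with respect to arclength along a line of constant $\theta$. Since $\lambda/\cos\theta=\mu$, it equals
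$$\frac r{2\mu}\Big(\frac{\sin\beta}r-\sin\theta-2\lambda\tan\theta\Big)=\Big(\frac A{2\mu}-r^2\Big)\sin\beta=g_\delta .$$

\begin{lemma}\label{threshold}
There are $h_1>0$ and a smooth function $\delta_*(h)=h^{3/2}(1+O(h))$ on $(0,h_1]$ such that:
\begin{itemize}
\item[(i)] $\delta_*(h)$ is the only zero of $K(h,\cdot)$ in $(0,1]$, and $K_\delta<0$ for $\delta_*(h)\le\delta\le1$;
\item[(ii)] $g_\delta>0$ and $0<\beta<\pi/2$ for $0<\delta\le\delta_*(h)$;
\item[(iii)] $\delta_*(h)$ and $\lambda_\delta(h,\delta_*(h))$ have positive derivatives with respect to $h$.
\end{itemize}
\end{lemma}

\begin{proof}
Differentiating \eqref{defK} we find
\begin{equation}\label{Kdelta}
2K_\delta=3B-3\mu+\mu^2=\frac{3A}{2-\mu}-3\mu+\mu^2 .
\end{equation}
For $\delta=h^{3/2}\xi$ with $\xi$ bounded we have $B=h+O(h^3)$, $\mu=h+h^2\xi^2+O(h^3)$ and $\beta=h^{1/2}\xi(1+O(h))$. Hence
\begin{equation}\label{expand}
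2K_\delta=h^2\big(1-3\xi^2+O(h)\big),\qquad g_\delta=h^{3/2}\xi\Big(\frac32-\xi^2+O(h)\Big).
\end{equation}
So $2K=h^{7/2}\xi(1-\xi^2+O(h))$, and the first positive zero $\delta_*$ of $K$ is simple and lies at $\xi=1+O(h)$. This also gives (ii). For fixed $h$, the right-hand side of \eqref{Kdelta} is convex in $\mu$, and $\mu$ increases with $\delta\in[0,1]$. It is negative at $\delta=\delta_*$, and also at $\delta=1$, where it tends to $1-3\cos1$ as $h\to0$. This proves (i). Finally $\delta_*'=-K_h/K_\delta$, so \eqref{transport} gives
$$\frac d{dh}\lambda_\delta(h,\delta_*(h))=\lambda_{h\delta}+\lambda_{\delta\delta}\delta_*'=-\frac{g_\delta}{K_\delta}>0 .$$
As $\lambda_{h\delta}<0<\lambda_{\delta\delta}$ at this point, we also get $\delta_*'>0$.
\end{proof}

We denote by $h_*$ the inverse of $\delta_*$ and define the profile in \eqref{periodic}, for small $s\ge0$, by
\begin{equation}\label{arch}
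\Gamma(s)=\int_0^s\lambda_\delta\big(h_*(\delta),\delta\big)\,d\delta=\frac34s^{4/3}+O(s^2).
\end{equation}
It is convex by (iii).

\subsection{A calibration}

For $0<h\le h_1$ and $|\delta|\le1$ define $H$ and $\Psi$ by $H(h,0)=\Psi(h,0)=0$ and
\begin{equation}\label{defH}
(H_\delta,\Psi_\delta)=\begin{cases}
\Big(\displaystyle\int_{h_*(|\delta|)}^hg_\delta(s,\delta)\,ds,\ 0\Big)&\text{if }|\delta|\le\delta_*(h),\\[3mm]
\big(K\lambda_{\delta\delta},\ -K\lambda_{h\delta}\big)&\text{if }|\delta|\ge\delta_*(h).
\end{cases}
\end{equation}
Both expressions vanish when $|\delta|=\delta_*(h)$. Thus $H$ and $\Psi$ are $C^1$, with $H$ even and $\Psi$ odd in $\delta$. In both regions $\partial_hH_\delta+\partial_\delta\Psi_\delta=g_\delta$, in the second one by \eqref{transport}. Integrating from $\delta=0$ we obtain
\begin{equation}\label{calib}
H_h+\Psi_\delta=g .
\end{equation}
Set $\Hh(h,\delta)=H(h,|\delta|\wedge\delta_*(h))$. By Lemma \ref{threshold}(ii), $\Hh\ge0$ and $H_\delta>0$ for $0<\delta<\delta_*$. For $\delta>\delta_*$ we have $-3\delta\le K<0$ and, at fixed depth, $dH=Kr\cos\beta\,d\beta$ and $d\Psi=K\sin\beta\,d\beta$. Since $|\beta|\le\pi/2$ implies $|\delta|\le C\sqrt h$, it follows that
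\begin{equation}\label{signs}
\delta\,\Psi\le0,\qquad H\ge-C\sqrt h,\qquad H\le\Hh\ \text{ if }|\beta|\le\pi/2 .
\end{equation}
By \eqref{expand}, the integrand in \eqref{defH} is $\frac32\delta-\delta^3s^{-3}+O(s\delta)$. Therefore, as $h\to0$,
\begin{equation}\label{limitH}
h^{-4}\Hh(h,h^{3/2}\xi)\to H_0(\xi):=\begin{cases}\frac34\xi^2-\frac34|\xi|^{8/3}+\frac18\xi^4&\text{if }|\xi|\le1,\\ \frac18&\text{if }|\xi|\ge1,\end{cases}
\end{equation}
uniformly in $\xi$, together with the first derivative in $\xi$. Note that $0\le H_0\le1/8$. Also, by \eqref{calib}, $\Hh_h=g(h,|\delta|\wedge\delta_*)=O(h^3)$.

Now let $\phi\in\Phi$. In the annulus $\Omega=\{0<h<2\eps\}$ let $z(h,\omega)$ be the offset between a customer and the shop he selects. Since $\lambda\le w\le3\eps$, we have $|z|\le4\eps$. Being a smooth function of $(x,\nabla w)$, the function $z$ is in $BV_{loc}(\Omega)$. We denote by $\Dt z$ the diffuse part of its derivative and by $z^+>z^-$ its traces at a jump point; off the jump set $z$ stands for the approximate limit.

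\begin{proposition}\label{defect}
The measure
$$\D=D_h\big[H(h,z)\big]+D_\omega\big[\Psi(h,z)\big]-g(h,z)\,dh\,d\omega$$
is nonnegative in $\Omega$. It vanishes in an open set $M\subset\Omega$ if and only if
\begin{itemize}
\item[(a)] $z^+=-z^-\le\delta_*(h)$ at $\mathcal H^1$-a.e. jump point in $M$, and
\item[(b)] $\Dt_hz$ vanishes on $M\cap\{0<|z|<\delta_*(h)\}$.
\end{itemize}
When {\rm(a)} holds, the normal to the jump set in $M$ is $\mathcal H^1$-a.e. orthogonal to the radius.
\end{proposition}

\begin{proof}
We begin with the diffuse part. By the chain rule for $C^1$ functions of $BV$ maps \cite[Theorem 3.96]{afp} and by \eqref{calib}, it equals
\begin{equation}\label{diffuse}
H_\delta\,\Dt_hz+\Psi_\delta\,\big(\Dt_\omega z-dh\,d\omega\big).
\end{equation}
We have $w_h=\lambda_h(h,z)$ and $w_\omega=\lambda_\delta(h,z)$, so the identity $D_hw_\omega=D_\omega w_h$ gives
$$\lambda_{\delta\delta}\,\Dt_hz=\lambda_{h\delta}\,\big(\Dt_\omega z-dh\,d\omega\big).$$
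Hence \eqref{diffuse} vanishes on $\{|z|\ge\delta_*\}$. On $\{|z|<\delta_*\}$ it equals $H_\delta\Dt_hz$, and $H_\delta$ has the sign of $z$. Let $z,z'$ be the offsets selected at depths $h<h'$ on one radius. Adding the two optimality inequalities we get
$$\int_h^{h'}\cos\beta(s,z')\,ds\le\int_h^{h'}\cos\beta(s,z)\,ds,$$
so $|z'|\ge|z|$. Thus $D_h(z^2)\ge0$, and $z\Dt_hz\ge0$. So \eqref{diffuse} is nonnegative, and it vanishes in $M$ exactly when (b) holds.

For the jump part we use the orthonormal frame $(e_h,e_\omega)$. The first two terms of $\D$ form the Euclidean divergence of $\Xi=(H/r,\Psi)$, and $\nabla w=\nu(\beta):=(\cos\beta,\sin\beta)$. At a jump point let $\beta^+>\beta^-$ be the traces of $\beta$ and $\bar\beta$ their mean. By semiconcavity, the unit normal $n$ pointing to the side $+$ has the direction of $\nu(\beta^-)-\nu(\beta^+)$, that is,
$$n=(\sin\bar\beta,-\cos\bar\beta).$$
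At fixed depth, $\partial_\beta\Xi=K\nu(\beta)$ when $|\delta|\ge\delta_*$. Let $\kappa(\beta)=-K$ for $|\delta|\ge\delta_*$ and $\kappa(\beta)=0$ otherwise. The density of the jump part is then
$$(\Xi^+-\Xi^-)\cdot n=\frac{\sin\bar\beta}r\big(\Hh(h,z^+)-\Hh(h,z^-)\big)+\int_{\beta^-}^{\beta^+}\kappa(\beta)\sin(\beta-\bar\beta)\,d\beta .$$
The first term is nonnegative because $\bar\beta$ has the sign of $|z^+|-|z^-|$. The second one is nonnegative because $\kappa$ is nondecreasing, by Lemma \ref{threshold}(i). It vanishes exactly when $\kappa$ is constant on $[\beta^-,\beta^+]$, that is, when $|z^\pm|\le\delta_*$. In that case the first term vanishes exactly when $z^+=-z^-$, and then $n=-e_\omega$.
\end{proof}

\subsection{Reduction to the edge of the market}

The market is the union of the discs of radius $R_y=\eps-\phi(y)$ centred at the shops. For $|\delta|\le\arcsin R$, the largest depth at which $\lambda(h,\delta)\le R$ is
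$$b_R(\delta)=1-\cos\delta+\sqrt{R^2-\sin^2\delta}\le R .$$
We define the \emph{edge} of $\phi$ as
$$b(\omega)=\frac\eps8\vee\max_y\,b_{R_y}(\omega-y),$$
the maximum being taken over the $y$ for which the expression is defined. The truncation serves to avoid rays which are almost tangent to the border. Where $b_R\ge\eps/8$ and $R\le\eps$, the square root is at least $\eps/9$, so that $|b_R'|\le C$ and $|b_R''|\le C/\eps$. Consequently
\begin{equation}\label{semiconvex}
b\text{ is Lipschitz},\qquad b''\ge-C/\eps\ \text{ in the sense of distributions.}
\end{equation}
Note also that $|\beta|<\pi/2$ whenever $h\ge\eps/8$ and $|\delta|\le4\eps$.

If $b(\omega)>\eps/8$, then $w=\eps$ at the point $(b(\omega),\omega)$, and for every optimal shop $y$ of this point the function $b_{R_y}(\cdot-y)$ touches $b$ from below at $\omega$. If moreover $b'(\omega)$ exists, \eqref{derivs} gives
\begin{equation}\label{slope}
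b'(\omega)=-r\tan\beta(b(\omega),z).
\end{equation}
In this case the shop is unique, $z$ is continuous at the point, and its value there is determined by $b(\omega)$ and $b'(\omega)$. We may therefore define
$$J(b)=2\pi P(a)+\int_{\{b>\eps/8\}}\Big(P(b)-P(a)+\Hh(b,z)\Big)\,d\omega .$$

\begin{proposition}\label{upper}
For small $\eps$, every $\phi\in\Phi$ with edge $b$ satisfies
$$\Pi(\phi)\le J(b)-\D(\{0<h<b\}).$$
\end{proposition}

\begin{proof}
The market lies in $\{h\le b\}$ and $\phi\ge0$. So, by Lemma \ref{radial},
$$\Pi(\phi)\le\int_0^{2\pi}\big(w(b,\omega)-b\big)G(b)\,d\omega+\iint_{\{0<h<b\}}g\,dh\,d\omega .$$
For small $\eta>0$ the Gauss--Green formula gives, with inner traces,
$$\iint_{\{\eta<h<b\}}g\,dh\,d\omega=\int_0^{2\pi}\Big(H(b,z)-\Psi(b,z)b'-H(\eta,z)\Big)d\omega-\D(\{\eta<h<b\}).$$
By \eqref{signs} and \eqref{slope}, and because $b'=0$ a.e. on $\{b=\eps/8\}$, the integrand on the right is at most $\Hh(b,z)+C\sqrt\eta$. Let $\eta\to0$. Where $b>\eps/8$ we have $(w-b)G(b)=P(b)$. Where $b=\eps/8$ we have $w-b\le\eps$, and so $(w-b)G(b)+\Hh\le\eps^2/8+C\eps^4<P(a)$.
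\end{proof}

\subsection{Periodic prices}

The next result shows that the bound is attained by the prices \eqref{periodic}, and by no other price with the same edge.

\begin{proposition}\label{attained}
Let $\eps$ be small, and let $\alpha=\pi/N$ and $R$ satisfy
$$\alpha\le\eps^{3/2},\qquad\eps/4\le R\le3\eps/4,\qquad h_*(\alpha)<b_R(\alpha).$$
Put $\varrho(\omega)=\mathrm{dist}(\omega,2\alpha\Z)$. Then $\phi_{N,R}\in\Phi$, its edge is $b=b_R\circ\varrho$, and $\Pi(\phi_{N,R})=J(b)$. Every other $\phi\in\Phi$ with this edge has a strictly smaller profit.
\end{proposition}

\begin{proof}
By \eqref{arch}, $\phi_{N,R}$ has oscillation $O(\eps^2)$ and slope $O(\eps^{1/2})$, so it belongs to $\Phi$. Let us find its rays. Consider the customer $(h,\alpha)$, with $0<h<1$. By symmetry and periodicity it is enough to compare the offsets $\delta\in[0,\alpha]$, whose cost is a constant plus $\lambda(h,\delta)-\Gamma(\delta)$. The derivative of this cost is $\lambda_\delta(h,\delta)-\lambda_\delta(h_*(\delta),\delta)$, which has the sign of $h_*(\delta)-h$ by \eqref{derivs}. So the customer is joined by a ray to the shop $\alpha-\delta_*(h)$ if $h<h_*(\alpha)$, and to the shop $0$ otherwise.

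These rays vary continuously with $h$ and sweep the sector $\{0<\omega<\alpha\}$. By \eqref{nocross}, $z$ is continuous in this sector. It is also continuous on $\{\omega=0\}$, where the shop $0$ is the only optimal one. The only jumps are thus on the radii $\varrho=\alpha$, and they satisfy (a). We have $\beta<\pi/2$ at the end of each ray, hence all along it, so the depth increases along rays. On a ray ending at depth $h'<h_*(\alpha)$, the quantity $\lambda_\delta$ is constantly equal to $\lambda_\delta(h',\delta_*(h'))$. By Lemma \ref{threshold}(ii) and (iii) this forces $z>\delta_*(h)$ at its interior points. Hence $z=\omega$ in the open part of the sector where $z<\delta_*(h)$, and (b) holds. So $\D=0$.

All the customers of the sector with $h\ge h_*(\alpha)$ use the shop $0$, and $w_h>0$ everywhere. Thus the market is exactly $\{h\le b_R\circ\varrho\}$. On its edge $|z|=\varrho<\delta_*$, so that $\Psi=0$ and $H=\Hh$. Finally $H(\eta,z)\to0$ uniformly as $\eta\to0$, by \eqref{signs}. Equality therefore holds throughout the proof of Proposition \ref{upper}.

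\smallskip

Conversely, let $\phi\in\Phi$ have the edge $b=b_R\circ\varrho$ and the profit $J(b)$. Then $\D$ vanishes in $M=\{0<h<b\}$, so (a) and (b) hold there. By \eqref{slope}, the customers on the edge use the nearest shop of $2\alpha\Z$, and $\phi=\eps-R$ at these shops.

By (a), $|z|$ has no jump part in $M$. By (b) and the slicing theorem for $BV$ functions \cite[Theorem 3.108]{afp}, for a.e. $\omega$ the function $h\mapsto|z|(h,\omega)$ is continuous on $(0,b(\omega)]$ and locally constant where $0<|z|<\delta_*(h)$. Since $\delta_*$ increases, once this function lies in $(0,\delta_*(h))$ it remains constant up to the edge, where its value is $\varrho(\omega)$. By continuity it then cannot vanish at any depth. Therefore
\begin{equation}\label{lowerz}
|z|\ge\varrho(\omega)\wedge\delta_*(h)\qquad\text{a.e. in }M.
\end{equation}
In $M\cap\{0<\omega<2\alpha\}$ the function $|z|$ is thus locally bounded away from zero. So $\mathrm{sign}\,z$ is locally $BV$ there, with derivative concentrated on the jump set of $z$. By the last assertion of Proposition \ref{defect}, $D_h(\mathrm{sign}\,z)=0$. Looking at the edge, we find that $z>0$ for $\omega<\alpha$ and $z<0$ for $\omega>\alpha$.

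So $z$ jumps across the radius $\omega=\alpha$, and (a) and \eqref{lowerz} give $z^\pm=\pm\delta_*(h)$ for a.e. $h<h_*(\alpha)$. As the graph of $T$ is closed, the shops $\alpha\pm\delta$ are optimal for the customer $(h_*(\delta),\alpha)$ for all $\delta\in(0,\alpha)$. The first order condition yields $\phi'(\alpha\pm\delta)=\mp\Gamma'(\delta)$ for a.e. such $\delta$. The same holds in each period, and hence $\phi=\phi_{N,R}$.
\end{proof}

\section{The periodicity result}\label{sec5}

It remains to maximize $J$ among the edges of admissible prices.

\subsection{Rescaling}

Set
$$\omega=a^{3/2}t,\qquad b(\omega)=a-a^2u(t),$$
so that $u$ is defined on a circle of length $\Theta=2\pi a^{-3/2}$. By \eqref{semiconvex}, $u''\le C$. Given $(v,\xi)$ with $h=a-a^2v\in[\eps/8,\eps]$, let $\delta$ be the offset for which $|\beta|<\pi/2$ and $r\tan\beta=a^{1/2}\xi$, and put
$$L_\eps(v,\xi)=a^{-4}\big(P(h)-P(a)+\Hh(h,\delta)\big).$$
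Let $\LL(t)=L_\eps(u(t),u'(t))$ where $b>\eps/8$, and $\LL(t)=0$ elsewhere. By \eqref{slope},
\begin{equation}\label{rescaled}
J(b)=2\pi P(a)+a^{11/2}\int_0^\Theta\LL\,dt .
\end{equation}
The equation for $\delta$ reads $r\sin\delta=a^{1/2}\xi\,(\cos\delta-r)$. It shows that $|\delta|\le Ca^{3/2}|\xi|$, and that $a^{-3/2}\delta\to\xi$ in $C^1_{loc}(\R^2)$ as $\eps\to0$. We also have $P''=-2+O(\eps)$ on $[0,\eps]$. From \eqref{limitH} and the bound on $\Hh_h$ we obtain
\begin{gather}
L_\eps(v,\xi)\to H_0(\xi)-v^2\quad\text{in }C^1_{loc}(\R^2),\label{convL}\\
L_\eps(v,\xi)\le C\,(1\wedge|\xi|)-v^2/2.\label{boundL}
\end{gather}
For $R=a+a^2m$, the rescaled circular arc
$$U_\eps(t;m)=a^{-2}\big(a-b_R(a^{3/2}t)\big)$$
converges to $t^2/2-m$ in $C^\infty_{loc}(\R^2)$. Let $\xi_\eps(v;m)\ge0$ be its slope at the height $v$. It converges to $\sqrt{2(v+m)}$, uniformly on bounded subsets of $\{v\ge-m\}$.

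Since $u$ is semiconcave, its one-sided derivatives satisfy $u'_-\ge u'_+$, and $u'_-$ is left-continuous. The connected components of $\{u'_->0\}$ are thus nondegenerate intervals, whose closures we call \emph{ascents}. The left endpoint of an ascent is not in $\{u'_->0\}$, so there $u'_-\le0\le u'_+$, which forces $u'=0$. \emph{Descents} are defined by reflection, and a \emph{run} is an ascent or a descent. Runs have disjoint interiors. Outside them $u'=0$ and $\LL\le0$ a.e. After a translation and possibly a reflection, we always regard a run as an ascent $[0,X]$.

\begin{lemma}\label{runs}
On a run with $u(0)=-m$ we have, for a.e. $t$,
$$0<u'(t)\le Ct,\qquad u'(t)\le\xi_\eps(u(t);m).$$
\end{lemma}

\begin{proof}
The first bound follows from $u'(0)=0$ and $u''\le C$. On the run $b$ decreases strictly, so $b>\eps/8$ except possibly at the right endpoint. Put $R=b(0)$. As $b'(0)=0$, the radius $\omega=0$ is a ray down to the depth $R$. Let $\omega$ be an interior point of the run at which $b'$ exists, and $y$ the shop of $(b(\omega),\omega)$. By \eqref{slope}, $y<\omega$. The depth increases along the ray of this customer, since $\beta<\pi/2$ at its end. If $y<0$, this ray would cross the radius $\omega=0$ at a depth less than $R$, against \eqref{nocross}. So $0\le y<\omega$, and
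$$\lambda(b(\omega),\omega-y)=R_y\le b(y)\le R .$$
At fixed depth both $\lambda$ and $\beta$ increase with the offset. By \eqref{slope}, $|b'(\omega)|$ is then at most the absolute slope of $b_R$ at the same depth.
\end{proof}

\subsection{The limit problem}

For $0<X\le1$ we compute
\begin{equation}\label{E0}
E_0(m,X):=\int_0^X\Big(H_0(t)-\Big(\frac{t^2}2-m\Big)^2\Big)dt=X\Big[V(X)-\Big(m-\frac{X^2}6\Big)^2\Big],
\end{equation}
where
$$V(X)=\frac{X^2}4-\frac9{44}X^{8/3}+\frac{X^4}{360},\qquad V'(X)=\frac X{990}\big(495-540X^{2/3}+11X^2\big).$$
The polynomial $495-540s+11s^3$ has a negative derivative on $[0,1]$ and vanishes at $\tau=0.9332\ldots$ So $V$ has a unique, nondegenerate maximum on $[0,1]$, at $\ell=\tau^{3/2}$, and
$$V_*:=V(\ell)=0.04987\ldots>V(1)=\frac{191}{3960}>\frac3{64}.$$
We put $m_*=\ell^2/6$ and note that $m_*<3/16$.

We need two elementary inequalities. The first is
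\begin{equation}\label{amgm}
H_0(\xi)-\xi H_0'(\xi)\le\xi^4/7\qquad\text{for }\xi\ge0 .
\end{equation}
It is clear for $\xi\ge1$. For $\xi\le1$ it reads $\frac54\xi^{8/3}\le\frac38\xi^2+\frac38\xi^2+\frac{29}{56}\xi^4$, which follows from the inequality of arithmetic and geometric means, since $27\cdot\frac9{64}\cdot\frac{29}{56}>\frac{125}{64}$. Combining \eqref{amgm} with $\frac47(v+\frac3{16})^2\le v^2+\frac3{64}$ we get the second one:
\begin{equation}\label{margin}
H_0(\xi)-\xi H_0'(\xi)-v^2\le\frac3{64}\qquad\text{if }m\le\frac3{16}\text{ and }0\le\xi\le\sqrt{2(v+m)} .
\end{equation}

\begin{lemma}\label{cell}
Let $X>0$ and let $u$ be Lipschitz on $[0,X]$, with $0\le u'\le\sqrt{2(u-u(0))}$ a.e. Then
$$\F(u):=\int_0^X\big(H_0(u')-u^2-V_*\big)\,dt\le0,$$
with equality only if $X=\ell$ and $u=t^2/2-m_*$.
\end{lemma}

\begin{proof}
Put $m=-u(0)$. The integrand is negative where $u'=0$, so we may assume that $u$ is not constant. Let $\xi(v)>0$ be the slope of $u$ at the height $v$, which is defined for a.e. $v$. By a change of variables,
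\begin{equation}\label{height}
\F(u)\le\int_{-m}^{u(X)}\frac{H_0(\xi(v))-v^2-V_*}{\xi(v)}\,dv,
\end{equation}
with equality exactly when $u'>0$ a.e. The right-hand side is the value of $\F$ at the inverse of $v\mapsto\int_{-m}^v1/\xi$, which satisfies the hypotheses too. So we may assume $u'>0$ a.e., and modify $u$ by modifying $\xi(\cdot)$. The derivative of the integrand in \eqref{height} with respect to $\xi$ is
\begin{equation}\label{speed}
\xi^{-2}\big(V_*+v^2-H_0(\xi)+\xi H_0'(\xi)\big).
\end{equation}
Note also that cutting off the part where $u>\sqrt5/8$ increases $\F$, because $\frac18-\frac5{64}<V_*$.

Suppose first $m\le3/16$. By \eqref{margin} the quantity \eqref{speed} is positive. So $\F$ increases strictly when $u$ is replaced by the arc of the parabola $t^2/2-m$ with the same range, unless $u$ is already this arc. For $t\ge1$ the parabola is at least $5/16>\sqrt5/8$, so we may cut it at $t=1$. The conclusion now follows from \eqref{E0}.

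In general, subtracting its mean from $u$ preserves the hypotheses and increases $\F$, strictly unless the mean is zero. It remains to show that $\F(u)<0$ if $u$ has mean zero and $m>3/16$. Cut off the part where $u>\sqrt5/8$, and replace $\xi(v)$ by $\xi(v)\vee\sqrt{3/8}$ for $v\ge0$. The latter change respects the constraint, as $2m>3/8$. It does not decrease $\F$, as \eqref{speed} is positive for $\xi^2\le3/8$ by \eqref{amgm}. The new function satisfies
$$\int u\,dt\le\int_0^{\sqrt5/8}\frac{v\,dv}{\sqrt{3/8}}-\int_{-m}^0\frac{|v|\,dv}{\sqrt{2(v+m)}}=\frac5{128}\sqrt{\frac83}-\frac23m\sqrt{2m}\le-\frac1{128}\sqrt{\frac83},$$
and its interval of definition has length at most $X$. Subtracting the mean again increases $\F$ strictly and lowers $m$ by at least $1/(128X)$. After finitely many repetitions we reach $m\le3/16$, where $\F\le0$. Hence $\F(u)<0$ for the original function.
\end{proof}

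\begin{lemma}\label{compact}
Let $\eps_k\to0$, and let $[0,X_k]$ be a run of the rescaled edge $u_k$ of an admissible price for $p_0=\eps_k$. If $\liminf X_k^{-1}\int_0^{X_k}\LL\,dt\ge V_*$, then
$$X_k\to\ell,\qquad u_k(0)\to-m_*,\qquad u_k(X_k)\to2m_* .$$
\end{lemma}

\begin{proof}
By \eqref{boundL} and Lemma \ref{runs}, $\LL\le CX_k$, so $X_k$ is bounded away from zero. By \eqref{boundL} again, $\LL\le Cu_k'\chi_{\{u_k^2\le2C\}}$, whose integral is bounded because $u_k$ is monotone. So $X_k$ is bounded. The mean of $u_k^2$ is bounded by \eqref{boundL}, and hence the $u_k$ are uniformly bounded, Lipschitz and semiconcave. Along a subsequence $X_k\to X>0$, and $u_k\to u$ with a.e. convergence of the derivatives and convergence of the endpoint values. By Lemma \ref{runs}, $u$ satisfies the hypotheses of Lemma \ref{cell}, and by \eqref{convL}, $\F(u)\ge0$. So $X=\ell$ and $u=t^2/2-m_*$. This applies to every subsequence.
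\end{proof}

\subsection{Periodicity}

By \eqref{E0}, the function $E_0(m,X)-V_*X$ has a nondegenerate maximum at $(m_*,\ell)$. Fix a closed disc $\B\subset\{m<3/16,\ 0<X<1\}$, centred at this point, on which the Hessian of $E_0$ is negative definite. On $\B$ define
\begin{align*}
E_\eps(m,X)&=\int_0^XL_\eps(U_\eps,U_\eps')\,dt\\
&=a^{-4}\int_0^X\big(P(h)-P(a)+H(h,a^{3/2}t)\big)\,dt,\qquad h=a-a^2U_\eps(t;m).
\end{align*}
Here $a^{3/2}t<\delta_*(h)$ for small $\eps$, so $H_h=g=O(a^3)$ and $H_{hh}=g_h=O(a)$. Together with \eqref{limitH}, this shows that the last integrand, multiplied by $a^{-4}$, converges uniformly with its first derivative in $t$ and its first two derivatives in $m$. Hence $E_\eps\to E_0$ in $C^2(\B)$, and $E_\eps$ is strictly concave on $\B$ for small $\eps$. If $(m,\Theta/2N)\in\B$ and $R=a+a^2m$, then Proposition \ref{attained} applies and gives
\begin{equation}\label{competitor}
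\Pi(\phi_{N,R})=2\pi P(a)+a^{11/2}\,2N\,E_\eps\Big(m,\frac\Theta{2N}\Big).
\end{equation}

\begin{theorem}\label{main}
Let $d=2$. There is $\eps_0>0$ such that, for $0<p_0<\eps_0$, every solution of \eqref{pb} is a rotation of a price $\phi_{N,R}$ given by \eqref{periodic} and \eqref{arch}. Up to rotations there are at most two solutions, and if there are two their values of $N$ are consecutive. As $p_0\to0$,
$$N\sim\pi\Big(\frac2{\tau p_0}\Big)^{3/2},\qquad R=a+\Big(\frac{\tau^3}6+o(1)\Big)a^2,$$
and the gain over the best constant price is
$$\max_\Phi\Pi-2\pi P(a)\sim\frac\pi8V_*\,p_0^4,\qquad V_*=\frac{\tau^3}4-\frac{9\tau^4}{44}+\frac{\tau^6}{360}.$$
\end{theorem}

\begin{proof}
Call a run \emph{good} if the values of $u$ at its endpoints are within $\eta$ of $-m_*$ and $2m_*$. We fix $\eta\in(0,m_*)$ so small that, for small $\eps$, the arc $U_\eps(\cdot\,;m_I)|_{[0,X_I]}$ with the same endpoint values as a good run $I$ has $(m_I,X_I)\in\B$. Let $Z$ be the complement of the good runs. By Lemma \ref{compact}, and since $\LL\le0$ outside the runs, there is $c>0$ such that for small $\eps$
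\begin{equation}\label{bad}
\int_Z\LL\,dt\le(V_*-2c)|Z| .
\end{equation}
We take $c<V_*-3/64$. Let $\Lambda\ge V_*-c$. On a good run, the change of variables used in \eqref{height} gives
$$\int_I(\LL-\Lambda)\,dt=\int\frac{L_\eps(v,\xi(v))-\Lambda}{\xi(v)}\,dv .$$
By \eqref{convL} and \eqref{margin}, $L_\eps-\xi\,\partial_\xi L_\eps\le3/64+o(1)<\Lambda$ for $0<\xi\le\xi_\eps(v;m_I)$. So the integrand increases strictly with $\xi$ in this range, and Lemma \ref{runs} yields
\begin{equation}\label{good}
\int_I(\LL-\Lambda)\,dt\le E_\eps(m_I,X_I)-\Lambda X_I,
\end{equation}
with equality only if $u$ coincides with the arc.

Now let $\phi$ be optimal. We first show that the good runs fill almost the whole circle. Let $V_\eps=\max_\B E_\eps(m,X)/X$, attained at $(m_\eps,\ell_\eps)$. Then $V_\eps\to V_*$ and $(m_\eps,\ell_\eps)\to(m_*,\ell)$, so this is an interior critical point. If $k$ is an integer nearest to $\Theta/2\ell_\eps$, then $\Theta/2k=\ell_\eps+O(1/\Theta)$, and therefore $2kE_\eps(m_\eps,\Theta/2k)\ge\Theta V_\eps-C/\Theta$. By optimality, Proposition \ref{upper}, \eqref{rescaled} and \eqref{competitor},
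$$\int_0^\Theta(V_\eps-\LL)\,dt\le C/\Theta\to0 .$$
By \eqref{good} with $\Lambda=V_\eps$, each good run contributes a nonnegative amount to this integral. By \eqref{bad}, the set $Z$ contributes at least $c|Z|$. So $|Z|\to0$, and the contributions of the good runs tend to zero uniformly. Their lengths are bounded below by Lemma \ref{runs}, and hence tend uniformly to $\ell$ by Lemma \ref{compact}. The total variation of $u$ on $Z$ is at most $C|Z|^2$, again by Lemma \ref{runs}. It follows that good ascents and good descents alternate around the circle. Their number is thus an even integer $2N$, and $X_N:=\Theta/2N\to\ell$.

Let $m_N$ be the maximizer of $E_\eps(\cdot,X_N)$ in $\B$, and choose now $\Lambda=\partial_XE_\eps(m_N,X_N)$. Then $m_N\to m_*$ and $\Lambda\to V_*$. By strict concavity, $(m_N,X_N)$ is the only maximizer of $E_\eps(m,X)-\Lambda X$ in $\B$. Adding \eqref{bad} and the $2N$ inequalities \eqref{good}, and using $2NX_N=\Theta$, we get
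$$\int_0^\Theta\LL\,dt\le2NE_\eps(m_N,X_N)-c|Z| .$$
With $R=a+a^2m_N$, this and \eqref{competitor} give
$$\Pi(\phi)\le J(b)\le\Pi(\phi_{N,R})-ca^{11/2}|Z| .$$
As $\phi$ is optimal, $|Z|=0$ and all these inequalities are equalities. So each good run is the arc with parameters $(m_N,X_N)$, and after a rotation $\phi$ has the same edge as $\phi_{N,R}$. By Proposition \ref{attained}, $\phi=\phi_{N,R}$.

The function $e(X)=\max_mE_\eps(m,X)$ is strictly concave in a fixed neighbourhood of $\ell$. Hence $2Ne(\Theta/2N)$ is strictly concave in the real variable $N$, on an interval containing all the optimal values. It has at most two integer maximizers, which are then consecutive, and $N$ determines $R$. The asymptotic formulas follow from $X_N\to\tau^{3/2}$, $m_N\to\tau^3/6$, $E_\eps(m_N,X_N)/X_N\to V_*$ and $a\sim p_0/2$.
\end{proof}

\begin{remark}
By the proof of Proposition \ref{attained}, the optimal market is the part of $Q$ covered by the $N$ discs of radius $R$ centred at the discount shops. The other shops bring no additional customer; they collect a higher price from people who would have bought anyway. In a half period $\alpha=\pi/N$ they serve a curvilinear triangle with base $\alpha$ and height $h_*(\alpha)\sim\tau a$, while the market has area asymptotic to $\alpha a$. The share of the sales made at the $N$ discount shops therefore tends to $1-\tau/2=0.533\ldots$
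\end{remark}

\section{Concluding remarks and related problems}\label{sec6}

For a disc of radius $\rho$ and a cost $k|x-y|$, the problem depends only on the ratio $p_0/(k\rho)$. Theorem \ref{main} thus covers the case where the product is cheap compared with a trip across the country. In this regime the price oscillates with wavelength of order $p_0^{3/2}$ and amplitude of order $p_0^2$. The relative gain over a constant price is only $V_*p_0^2/4$ to leading order, although the distribution of the sales changes completely.

The threshold $\eps_0$ comes from a compactness argument and is not explicit. For larger $p_0$ we have proved only that the optimal prices are not constant, and it is open whether they always have the symmetry of a regular polygon.

For $d\ge3$, Theorem \ref{breaking} shows that a pattern forms on the sphere but does not identify it. Both the entropy in \eqref{defH} and the decomposition into runs are specific to the plane.

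Finally, Theorem \ref{main} and Proposition \ref{exterior} suggest that, for a smooth planar country and small $p_0$, discount shops appear along the convex parts of the border and not along the concave ones. We have not proved this.

\end{document}
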